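# Global Eigenmanifolds of Mechanical Systems: Energy Barriers, Period Blow-Up and Steering by Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a non-resonant minimum of its potential, a conservative mechanical system with $n$ degrees of freedom has $n$ Eigenmanifolds, which are families of oscillations between two points of rest. Modal control follows these families to high energy. We show that this can be impossible even for unit masses in an even, strictly convex potential. For every $n\ge2$ there is a smooth potential of this kind in which all $n$ Eigenmanifolds, continued tangentially through branch points, have bounded energy. For odd $n$, the period along one of them tends to infinity. For even $n$, the potential can be analytic with Hessian arbitrarily close to the identity, and the energy bound survives all switching to secondary branches of brake orbits. For odd $n$ there is no such barrier to switching if the eigenvalues of the Hessian vary by a factor less than four. We also consider $n\ge4$ oscillators with pairwise incommensurable frequencies that soften or harden without bound, at least two of each kind. An arbitrarily weak smooth coupling can steer a single Eigenmanifold close to any finite set of states, and make it accumulate on an entire $(2n-4)$-dimensional subspace.

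## 1 Introduction

A robot with weak actuators can reach high energy by moving slowly along a family of its own free oscillations. This idea underlies the use of nonlinear modes for swing-up and locomotion [2–4]. Wotte et al. [1] established its local foundation. At a non-resonant equilibrium, each Lyapunov subcenter manifold is an Eigenmanifold: it consists of brake orbits, whose rest points lie on a curve called the generator.

Applications continue the generator numerically, far beyond the range of this theorem. They need at least one Eigenmanifold to reach the desired energy.

The most favourable setting would seem to be unit masses in an even, strictly convex potential. There is only one equilibrium, the spatial symmetry of [1] holds, and every energy level carries at least $n$ brake orbits [6]. We show that even here the orbits of high energy need not be reachable by continuation from rest.

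The main tool is a way to prescribe the global course of a generator. The brake orbits of uncoupled oscillators form an infinite graph, whose vertices are resonances. A weak coupling can open a vertex in either of two ways. By opening infinitely many vertices independently, we send the generator along a chosen infinite path.

The contributions are:

1. Theorem 1, which realizes prescribed paths in this graph as generators, under arithmetic and localization conditions.
2. Theorem 2, which for $n\ge4$ steers one Eigenmanifold past given states. Afterwards the Eigenmanifold either accumulates on a subspace of codimension four, or has unbounded period in a compact region without equilibria.
3. Theorem 3, which shows for $n=2$ that a closed Eigenmanifold in a contractible well confines all brake orbits reachable from it.
4. Theorem 4, which traps all Eigenmanifolds in every dimension $n\ge2$. With Proposition 5 it gives a parity law for nearly isotropic wells (Corollary 6).

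Sec. 2 gives definitions and states the problem. Sec. 3 treats weakly coupled oscillators, and Sec. 4 contains the main results. Sec. 5 gives examples and Sec. 6 concludes. The longer proofs are in Appendix A.

### 1.1 Related literature

The study of brake orbits on a fixed energy level goes back to Seifert [5]. Liu and Zhang [6] found $n$ of them in the even convex case. Without evenness, Gao and Li [7] obtain three for $n\ge3$, and $n$ under nondegeneracy. These results do not connect different energy levels.

Global bifurcation theory [8–10] gives alternatives: a branch returns to an equilibrium, or its amplitude or period is unbounded. Periods are known to blow up near homoclinic orbits to unstable equilibria [11], but a convex well has no such equilibrium. Unbounded branches in a bounded parameter range occur in homoclinic snaking [12]. For Reeb flows, Savelyev [13] observed that blow-up requires infinite variation of the parameter. We know of no earlier Lyapunov family with unbounded period at bounded energy in a convex well, or with a closure as large as in Theorem 2.

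Several ingredients are classical. Resonance tongues are familiar from nonlinear normal modes [14], and the opening of a single crossing is an imperfect bifurcation [15]. Linking numbers are standard bifurcation invariants for three-dimensional flows [16]. We also use an iteration argument of Shub and Sullivan [17]. Proposition 5 is an application of Rabinowitz's degree argument [8].

## 2 Preliminaries and problem statement

### 2.1 Notation

Smooth means $C^\infty$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $q_J=(q_j)_{j\in J}$ for $J\subset\{1,\dots,n\}$. Norms $\|\cdot\|_{C^r}$ are taken over $\mathbb R^n$ unless a set is indicated.

### 2.2 Conservative mechanical systems

We consider smooth Hamiltonians
$$H(q,p)=\tfrac12p^\top M(q)^{-1}p+V(q)$$
on $T^*\mathbb R^n$ with complete flow $\Psi^t$. The potential has a nondegenerate minimum $V(0)=0$, with linear frequencies $\omega_1,\dots,\omega_n$. The system is *non-resonant* if $\omega_i/\omega_j\notin\mathbb Z$ for $i\ne j$. It is a *convex well* if $M=I$ and $\nabla^2V>0$ everywhere.

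Let $B(a,\tau)$ be the momentum component of $\Psi^\tau(a,0)$, and set
$$Z=\{(a,\tau)\in\mathbb R^n\times(0,\infty):B(a,\tau)=0\}.$$
By time reversal, $(a,\tau)\in Z$ exactly when the trajectory released from rest at $a$ has period $2\tau$. The point is *prime* if this period is minimal, and *regular* if $DB$ has rank $n$ there.

The set $Z$ contains the *rest line* $\{a=0\}$. It carries the involution $\iota(a,\tau)=(q(\tau),\tau)$, which exchanges the two brake points of a prime orbit.

### 2.3 Local and global Eigenmanifolds

For a non-resonant system, the Lyapunov centre theorem and time reversal give the following picture [1,18]. Near $(0,\pi/\omega_j)$, the set $Z$ consists of the rest line and one smooth curve crossing it transversally, the $j$-th generator. Its two halves are exchanged by $\iota$. Its orbits fill a smooth invariant disc tangent to the $j$-th eigenplane.

**Definition (Global Eigenmanifold).** A *continuation* of mode $j$ is a $C^1$ curve in $Z$, with nowhere vanishing velocity, that starts at $(0,\pi/\omega_j)$ along the generator. The *Eigenmanifold* $\mathcal M_j$ is the union of the orbits on all continuations of mode $j$.

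A continuation passes through folds and goes straight through transversal crossings, as arclength continuation does. A controller could also change branches, which leads to a second notion.

**Definition (Ceiling).** The *ceiling* $E^*$ is the supremum of $V(a)$ over the connected component of $Z$ that contains the rest line.

This component includes all multiple covers of the Eigenmanifolds. A finite sequence of branch switches, with period multiplications or divisions, becomes a single path in it after passing to suitable multiples of $\tau$. So $E^*$ bounds the energy reachable by any such sequence.

### 2.4 Problem statement

1. Does every even convex well have an Eigenmanifold that reaches all energies?
2. If not, does switching between branches of brake orbits help?
3. Must the period stay bounded at bounded energy, and how large can an Eigenmanifold be?

## 3 Eigenmanifolds of weakly coupled oscillators

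### 3.1 Tongues and junctions

Let $M=I$ and $V_0(q)=\sum_jV_j(q_j)$, where each $V_j$ is smooth and even, $V_j(0)=0$ and $V_j''>0$. Oscillator $j$ with amplitude $a$ has half-period
$$\theta_j(a)=2\int_0^1\Big(2\int_u^1w\,\kappa_j(aw)\,dw\Big)^{-1/2}du,\qquad \kappa_j(q)=\frac{V_j'(q)}q.\tag{1}$$
This function is smooth and even, and $\theta_j(0)=\pi/\omega_j$.

The oscillator is *soft* if $\theta_j'>0$ for $a>0$ and $\theta_j\to\infty$ as $a\to\infty$. It is *hard* if $\theta_j'<0$ for $a>0$ and $\theta_j\to0$. By (1), respective examples are
$$\omega^2\big(\sqrt{1+q^2}-1\big)\qquad\text{and}\qquad\omega^2\big(\tfrac12q^2+\tfrac14q^4\big).\tag{2}$$

The $j$-th component $b_j$ of $B$ depends only on $(a_j,\tau)$. The function $b_j/a_j$ is smooth and has simple zeros in $\tau$, so
$$b_j=a_j\sin\big(\pi\tau/\theta_j(a_j)\big)\,u_j(a_j,\tau)\tag{3}$$
with $u_j$ smooth and nowhere zero. In the orthant $a\ge0$, the set $Z$ therefore consists of the rest line and the *tongues*
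$$\mathcal T_k=\{a_j=0\text{ if }k_j=0,\quad\tau=k_j\theta_j(a_j)\text{ if }k_j>0\},\qquad k\in\mathbb N_0^n\setminus\{0\}.$$
The numbers $l\theta_j(0)$, $l\ge1$, are the *anchors* of oscillator $j$. If $k_j>0$, that oscillator is *active* on $\mathcal T_k$, with anchor $k_j\theta_j(0)$. We assume:

**(G)** For $i\ne j$, no critical value of $\theta_i$ is a rational multiple of a critical value of $\theta_j$.

Since $0$ is a critical point, (G) implies non-resonance. For soft and hard oscillators it says just that all ratios $\omega_i/\omega_j$, $i\neq j$, are irrational.

Under (G), at most one derivative $\partial b_j/\partial a_j$ vanishes at a given point of $Z$. Hence $Z$ is regular except where some $a_j=0$ and $\tau=l\theta_j(0)$. At such a point two curves cross transversally.

Off the rest line we call such a point a *junction*. A *base tongue* $\mathcal T_k$ with $k_j=0$ passes through it, and the *side tongue* $\mathcal T_{k+le_j}$ ends there. A path *turns* at the junction if it changes between these two tongues. In doing so it *picks up* or *drops* oscillator $j$.

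### 3.2 Prescribing the generator

**Definition (Route).** A *route* is an injective path made of arcs of tongues, with the following properties.

- (i) It starts at some $(0,\pi/\omega_i)$ along $\mathcal T_{e_i}$. It either ends at another such point, or is infinite with $\tau\to\infty$.
- (ii) The nonzero entries of every index vector used are odd and have greatest common divisor $1$.
- (iii) At each turn, either the base tongue has two different nonzero entries, or the arc on the base tongue is the first or last arc of the route.

**Theorem 1 (Routing).** *Let $V_0$ satisfy (G), and consider finitely many disjoint routes. Suppose there is $J\subset\{1,\dots,n\}$ such that $a_J\ne0$ at every turn and $a_J\to0$ along every infinite route. Then for all $r$ and $\epsilon>0$ there is a smooth even $W$, with $\|W\|_{C^r}<\epsilon$, such that:*

1. *$V_0+W$ is a convex well, and $W$ vanishes to infinite order on $\{q_J=0\}$.*
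2. *For each route, the Eigenmanifold of its starting mode consists exactly of the orbits on a curve that follows the route. The error can be made smaller than any given positive continuous function on the route.*
3. *The interior points of this curve are prime. They are regular, except at junctions that the route passes without turning.*

*Proof.* See Appendix A.1. ∎

## 4 Global properties of Eigenmanifolds

### 4.1 Steering and period blow-up

**Theorem 2 (Steering).** *Let $V_0$ consist of $n\ge4$ soft or hard oscillators, at least two of each kind, with pairwise irrational frequency ratios. Let oscillator $1$ be soft and oscillator $2$ hard. Fix a finite set $F\subset\mathbb R^{2n}$, an integer $r$, and $\epsilon>0$.*

*Then there is a smooth even $W$, with $\|W\|_{C^r}<\epsilon$, such that $V_0+W$ is a convex well whose Eigenmanifold $\mathcal M_1$ passes within $\epsilon$ of every state in $F$. In addition, either one of the following can be arranged.*

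- *(a) The closure of $\mathcal M_1$ contains the whole subspace $\{q_1=q_2=p_1=p_2=0\}$.*
- *(b) Along $\mathcal M_1$ the minimal period tends to infinity, while after an initial arc the energy stays in a compact subinterval of $(0,\infty)$.*

*Proof.* See Appendix A.2. ∎

Without coupling, $\mathcal M_1$ is the $(q_1,p_1)$-plane. The coupling changes no Taylor coefficient at the equilibrium.

**Remark.** Case (b) requires infinitely many folds. Along a family with period $T$ and energy $E$, the action $A=\int_0^T|\dot q|^2dt$ satisfies $dA=T\,dE$. Convexity gives
$$A=\int_0^Tq\cdot\nabla V\,dt\ge\int_0^TV\,dt=TE-A/2.$$
So $T\le3A/(2E)$ and $|d\log A|\le\frac32|d\log E|$. The energy must therefore have infinite total variation. This is the mechanical form of the observation in [13].

### 4.2 Closed Eigenmanifolds are barriers

**Definition (Closed Eigenmanifold).** A non-resonant system with $n=2$ has a *closed Eigenmanifold* if an arc in $Z$, all of whose interior points are regular and prime, joins $(0,\pi/\omega_1)$ to $(0,\pi/\omega_2)$.

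This property persists under $C^4$-small changes of $M$ and $V$ that fix the equilibrium. Indeed, the implicit function theorem applies along the arc, and also at its ends after dividing out the rest line.

**Theorem 3 (Barrier).** *Let a non-resonant system with $n=2$ and arbitrary inertia $M$ have a closed Eigenmanifold $\Sigma$, with maximal energy $E_\Sigma$. If $\{V\le E_\Sigma\}$ is contractible, then $E^*=E_\Sigma$.*

*Proof.* See Appendix A.3. ∎

The surface $\Sigma$ is an immersed sphere in $\mathbb R^4$. The proof shows that every brake orbit branching off from $\Sigma$ links it, while no orbit of energy above $E_\Sigma$ can.

### 4.3 Trapping all Eigenmanifolds

**Theorem 4 (Trapped Eigenmanifolds).** *For every $n\ge2$ there is a non-resonant even convex well, with Hessian bounded above and below by positive constants, whose $n$ Eigenmanifolds all lie in $\{H<1\}$. More precisely:*

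1. *For even $n$ and any $\epsilon>0$, the potential can be analytic, with $\|\nabla^2V-I\|<\epsilon$ everywhere and $E^*<1$. For $n=2$, the bound $E^*<1$ holds for all convex wells that are $C^4$-close to it on a fixed ball.*
2. *For odd $n$ the potential is smooth, and $n-1$ of its Eigenmanifolds are compact and coincide in pairs. Along the remaining one, the minimal period tends to infinity and the energy tends to zero.*

*Proof.* See Appendix A.4. ∎

The first statement has no analogue in odd dimension.

**Proposition 5.** *Let $n$ be odd, $M=I$, and $\alpha^2I\le\nabla^2V\le\beta^2I$ with $0<\alpha\le\beta<2\alpha$. Then $E^*=\infty$.*

*Proof.* Choose $0<\tau_0<\pi/\beta$ and $\pi/\alpha<\tau_1<2\pi/\beta$. For $\tau\in\{\tau_0,\tau_1\}$, no Neumann eigenvalue $(k\pi/\tau)^2$, $k\ge0$, lies in $[\alpha^2,\beta^2]$.

A point $(a,\tau)\in Z$ gives a Neumann solution on $[0,\tau]$ of $\ddot q+K(t)q=0$, where $K(t)=\int_0^1\nabla^2V(sq(t))\,ds$. Put $\mu=(\alpha^2+\beta^2)/2$. If $q\ne0$ and $\tau\in\{\tau_0,\tau_1\}$, then in $L^2$
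$$\|\ddot q+\mu q\|>\tfrac12(\beta^2-\alpha^2)\|q\|\ge\|(\mu-K)q\|,$$
a contradiction. So $a=0$ is the only zero of $B(\cdot,\tau_0)$ and of $B(\cdot,\tau_1)$.

The eigenvalues of $D_aB(0,\tau)$ are $-\omega_j\sin\omega_j\tau$. Hence these two zeros have degrees $(-1)^n=-1$ and $+1$.

Suppose the component of the rest line in $Z\cap\{\tau_0\le\tau\le\tau_1\}$ were bounded. It would then have a bounded neighbourhood in this slab with no zero of $B$ on its relative boundary. Homotopy invariance would make the two degrees equal. So the component is unbounded, and $V$ is unbounded on it. ∎

Multiplying the potential of Theorem 4(1) by a constant gives the converse.

**Corollary 6 (Parity law).** *Fix $1<\Lambda<4$. All convex wells on $\mathbb R^n$ with $I\le\nabla^2V\le\Lambda I$ have infinite ceiling if and only if $n$ is odd.*

## 5 Examples

### 5.1 A 2-DoF barrier

Take a soft oscillator $1$ and a hard oscillator $2$ with $\omega_1>\omega_2$. Their *closing route* has three arcs:

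1. Follow $\mathcal T_{e_1}$ from rest up to $\tau=\pi/\omega_2$, and pick up oscillator $2$.
2. Follow $\mathcal T_{e_1+e_2}$ down to $\tau=\pi/\omega_1$, and drop oscillator $1$.
3. Follow $\mathcal T_{e_2}$ up to $\tau=\pi/\omega_2$, where it reaches rest.

If $\omega_1<2\omega_2$ and there are no further oscillators, the two turns are its only junctions. An explicit coupling then suffices. For irrational $\omega\in(1,2)$, let
$$V=\omega^2\Big(\sqrt{1+q_1^2}-1\Big)+\tfrac12q_2^2+\tfrac14q_2^4+\varepsilon\,q_1q_2(q_1^2-q_2^2)e^{-|q|^2}.$$
For small $\varepsilon>0$ this is an even analytic convex well. The integral (4) in Appendix A.1 is positive at the first turn and negative at the second, because the moving coordinate has the sign of the cosine throughout. These are the signs that the route requires.

The system therefore has a closed Eigenmanifold. By Theorem 3, its ceiling tends to the maximal energy of the closing route as $\varepsilon\downarrow0$. At $\varepsilon=0$ the ceiling is infinite.

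### 5.2 A 4-DoF exchange

Write index vectors as (soft, soft | hard, hard). The basic move behind Theorem 2 is
$$\begin{aligned}(k,l\,|\,m,s)&\to(k,l\,|\,0,s)\to(k,l\,|\,0,0)\to(k,l\,|\,0,s')\to(k,l\,|\,m',s')\\&\to(0,l\,|\,m',s')\to(0,0\,|\,m',s')\to(0,l'\,|\,m',s')\to(k',l'\,|\,m',s').\end{aligned}$$
Suppose the new indices are about twice the old ones. The system then returns to nearly the same amplitudes with twice the period. Two oscillators are always active, so distinct prime indices keep every orbit prime.

## 6 Conclusion

Convexity and spatial symmetry do not make Eigenmanifolds reach high energy. In every dimension $n\ge2$, all of them can be trapped. In even dimension the trap can resist every switch between brake orbits, and for $n=2$ it is stable under perturbation. For $n\ge4$ soft and hard oscillators, the same mechanism lets a weak coupling decide where an Eigenmanifold goes.

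The examples with unbounded period are smooth, and we do not claim that they can be made analytic or stable. They pass through branch points whose side branches we do not control. In particular, we leave open whether a convex well of odd dimension can have a finite ceiling. The ceiling concerns brake orbits only, so other periodic orbits may cross it.

## References

1. Y. P. Wotte, A. Sachtler, A. Albu-Schäffer, S. Stramigioli, C. Della Santina. Symmetric Lyapunov subcenter manifolds for periodic regulation of mechanical systems. arXiv:2505.13064.
2. A. Albu-Schäffer, C. Della Santina. A review on nonlinear modes in conservative mechanical systems. *Annu. Rev. Control* 50, 2020.
3. A. Sachtler, M. Keppler, F. Loeffl, A. Albu-Schäffer. Natural swing-up of an underpowered double pendulum. arXiv:2611.17575.
4. A. Schmidt et al. Exploring nonlinear body oscillations for natural quadruped gaits. arXiv:2609.00539.
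5. H. Seifert. Periodische Bewegungen mechanischer Systeme. *Math. Z.* 51, 1948.
6. C. Liu, D. Zhang. Seifert conjecture in the even convex case. *Comm. Pure Appl. Math.* 67, 2014.
7. R. Gao, X. Li. Multiplicity and stability of brake orbits: a Floer-theoretic approach via localization. arXiv:2612.40456.
8. P. H. Rabinowitz. Some global results for nonlinear eigenvalue problems. *J. Funct. Anal.* 7, 1971.
9. J. C. Alexander, J. A. Yorke. Global bifurcations of periodic orbits. *Amer. J. Math.* 100, 1978.
10. B. Fiedler, S. Heinze. Homotopy invariants of time reversible periodic orbits I. *J. Differential Equations* 126, 1996.
11. R. L. Devaney. Blue sky catastrophes in reversible and Hamiltonian systems. *Indiana Univ. Math. J.* 26, 1977.
12. M. Beck, J. Knobloch, D. Lloyd, B. Sandstede, T. Wagenknecht. Snakes, ladders, and isolas of localized patterns. *SIAM J. Math. Anal.* 41, 2009.
13. Y. Savelyev. Extended Fuller index, sky catastrophes and the Seifert conjecture. *Internat. J. Math.* 29, 2018.
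14. G. Kerschen, M. Peeters, J.-C. Golinval, A. F. Vakakis. Nonlinear normal modes, Part I. *Mech. Syst. Signal Process.* 23, 2009.
15. M. Golubitsky, D. G. Schaeffer. *Singularities and Groups in Bifurcation Theory I*. Springer, 1985.
16. R. Ghrist, P. Holmes, M. Sullivan. *Knots and Links in Three-Dimensional Flows*. Springer, 1997.
17. M. Shub, D. Sullivan. A remark on the Lefschetz fixed point formula for differentiable maps. *Topology* 13, 1974.
18. J. Sijbrand. Properties of center manifolds. *Trans. Amer. Math. Soc.* 289, 1985.

## A Proofs

### A.1 Routing

#### A.1.1 A single junction

Let $(a_*,\tau_*)$ be a junction with $a_{*j}=0$ and $\omega_j\tau_*=l\pi$, and let $q_*(t)$ be its trajectory. Let $V$ be $C^4$-close to $V_0$ near this trajectory. Solve the equations $B_i=0$, $i\ne j$, for the amplitudes $a_i$. One equation $g_V(a_j,\tau)=0$ remains.

By (3), $g_{V_0}=b_j$ has a nondegenerate saddle at $(0,\tau_*)$, with value zero. Let $m(V)$ be the value of $g_V$ at the nearby saddle. It is a $C^1$ function of $V$. By the Morse lemma with parameters, the crossing persists if $m=0$, and otherwise opens into two regular arcs.

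For odd $l$, the quadratic part of $b_j$ is $\omega_j^2a_j(\tau-\tau_*)$. So $m>0$ joins the side tongue to the part $\tau<\tau_*$ of the base, and $m<0$ joins it to the part $\tau>\tau_*$. Every turn is thus produced by one sign of $m$.

We need two further facts. First, if $\nabla W$ and $\nabla^2W$ vanish along $q_*$, then $B$ and $DB$ are unchanged at the junction. Hence $m(V_0+W)=0$.

Second, the variation $\xi$ of $q_j$ caused by $W$ solves $\ddot\xi+\omega_j^2\xi=-\partial_jW(q_*)$ with zero initial data. Since $b_j$ does not depend on the other amplitudes, for odd $l$ we obtain
$$dm(V_0)W=\dot\xi(\tau_*)=\int_0^{\tau_*}\cos(\omega_jt)\,\partial_jW(q_*(t))\,dt.\tag{4}$$

The same reduction applies at the end points of a route, with the rest line as base.

#### A.1.2 Acting on one junction only

**Lemma 7.** *For each turn $s$ there is an even $W_s\in C_c^\infty(\mathbb R^n)$ for which (4) is nonzero at that turn. Its support misses $\{q_J=0\}$ and the trajectories of all other junctions on the routes.*

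*Proof.* By property (ii), every nonconstant trajectory on a route is prime and satisfies $q(\tau-t)=-q(t)$. Different junctions on the routes therefore have different orbits, and $l$ is odd at each turn.

We seek $t_0\in(0,\tau_*)$ such that $x=q_*(t_0)$ has the following properties:

- $x_J\ne0$ and $\cos\omega_jt_0\ne0$;
- $x$ is visited only once during $[0,\tau_*]$, and lies on no other junction trajectory of the routes.

The first condition excludes finitely many times. For the second there are two cases.

Suppose the base arc is the first or last arc of a route. Then $q_*$ moves monotonically along a coordinate axis. All other junction trajectories contained in that axis belong to the same arc and have smaller amplitude. Every remaining one has another nonconstant coordinate, so it meets the axis in finitely many points. All small $t_0$ outside a countable set will do.

Otherwise the base has two different nonzero indices. The direction of $\dot q_*$ is then not constant, so $q_*$ has nonzero curvature on some time interval.

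The curvature vector of a trajectory is $-(\nabla V_0)^\perp/|\dot q|^2$. Suppose a second trajectory meets this curved part of $q_*$ with the same tangent line and curvature vector. It then has the same speed, so it is $q_*$ up to time shift and reversal. This is impossible for another junction. By primality, it is also impossible for a second visit of $q_*$ within $(0,\tau_*)$.

Every meeting at nonzero speed therefore has different tangents or different curvatures, and is isolated as a pair of times. There are only countably many brake points. Again only countably many $t_0$ are excluded.

Since $|q_i(t)|\le a_i$ and $a_J\to0$, all but finitely many junction trajectories stay uniformly away from $x$. So a small ball around $x$ misses all the other ones, and also misses $\{q_J=0\}$. By symmetry the same holds at $-x$. Take a bump function $\chi\ge0$ supported in this ball with $\chi(x)>0$, and put
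$$W_s(q)=q_j\big(\chi(q)-\chi(-q)\big).$$
Since $q_{*j}\equiv0$, the integral (4) equals $2\int_0^{\tau_*}\cos(\omega_jt)\chi(q_*(t))\,dt$. This is nonzero if the ball is small. ∎

#### A.1.3 Proof of Theorem 1

Junctions are isolated. Cut the routes at regular points into compact pieces $P$, each containing at most one junction or end point. At each cut, fix a small disc transversal to the route. Choose compact neighbourhoods $K_P\subset\mathbb R^n$ of the trajectories of $P$, such that $\max_{K_P}|q_J|\to0$ along each infinite route.

For each piece there is $\eta_P>0$ such that the following hold whenever $W$ is flat at $0$ and $\|W\|_{C^4(K_P)}\le\eta_P$.

- The perturbed set $Z$ meets each adjacent disc in exactly one point.
- Away from the junction or end point, $Z$ is near $P$ a single regular arc, as close to $P$ as required. Near the junction or end point, A.1.1 applies.
- The nearby points of $Z$ off the rest line are prime.
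- If $P$ contains the turn $s$, then $dm(V_0+W)W_s$ has the sign of $dm(V_0)W_s$.

These statements follow from compactness and the implicit function theorem. For the third, periods of nonconstant orbits are bounded below on compact sets. A limit of non-prime points would thus be non-prime or, at an end point, would contradict non-resonance.

The support of each $W_s$ meets only finitely many $K_P$. Number the turns $s=1,2,\dots$, and choose $\varepsilon_s\ne0$ with
$$|\varepsilon_s|\,\|W_s\|_{C^{\max(s,r,4)}}<2^{-s}\min\big(\{\epsilon\}\cup\{\eta_P:K_P\cap\operatorname{supp}W_s\ne\emptyset\}\big).$$
Require also that $\|\varepsilon_s\nabla^2W_s\|$ is everywhere less than $2^{-s-1}$ times the least eigenvalue of $\nabla^2V_0$. Choose the sign of $\varepsilon_s$ so that $\varepsilon_s\,dm(V_0)W_s$ has the sign needed at turn $s$.

Then $W=\sum_s\varepsilon_sW_s$ converges in every $C^k$, meets all the thresholds $\eta_P$, and satisfies statement 1.

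At a junction without a turn, and at an end point, $W$ is flat along the trajectory. There $m=0$ and the crossing persists. At turn $s$, the same argument gives $m(V_0+W-\varepsilon_sW_s)=0$. By the mean value theorem, $m(V_0+W)$ has the required sign.

The local arcs therefore join into a smooth curve following each route. Along this curve, $Z$ is either regular or a transversal crossing, so a continuation cannot leave it. Beyond an end point, a continuation follows the image of the curve under $\iota$, which gives no new orbits. ∎

### A.2 Steering

List the odd primes as $p_1<p_2<\cdots$. Call the anchor $p_m\theta_j(0)$ *marked* if $m\equiv j\pmod n$. Different oscillators then use different primes. By the prime number theorem, the gaps between the logarithms of consecutive marked anchors of one oscillator tend to zero.

For soft and hard oscillators, a tongue is parametrized by $\tau$ in its *window*. The window runs from the largest active soft anchor to the smallest active hard anchor, with $0$ or $\infty$ in place of a missing end. An active oscillator with anchor $c_j$ has the amplitude determined by
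$$\theta_j(a_j)/\theta_j(0)=\tau/c_j.\tag{5}$$
An inactive oscillator can be picked up at any of its anchors inside the window. An active one can be dropped if its anchor is an end of the window.

#### A.2.1 Exchanges

Consider a group of active oscillators containing both kinds. Choose new marked anchors for them, such that every soft anchor, old or new, lies below every new hard anchor. An *exchange* consists of four steps:

1. Drop the hard oscillators in increasing order of their anchors.
2. Pick them up at their new anchors, in decreasing order.
3. Drop the soft oscillators in decreasing order.
4. Pick them up at their new anchors, in increasing order.

Each step is allowed by the rules above. At all times, either all soft or all hard oscillators of the group are active. In a sequence of exchanges with previously unused anchors, no index vector repeats. Between two exchanges, $\tau$ crosses the entire window.

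Let $\alpha$ be a vector of positive target amplitudes. Choose new anchors whose ratios to
$$R\,\theta_j(0)/\theta_j(\alpha_j)\tag{6}$$
are close to $1$. This is possible when the *scale* $R$ is large. By (5), the amplitudes at $\tau=R$ then approximate $\alpha$.

#### A.2.2 Visiting the finite set

Positive amplitude vectors with rationally independent frequencies $\pi/\theta_j(\alpha_j)$ are dense, because $\theta_j'\ne0$. For such a vector, the uncoupled orbit of $(\alpha,0)$ is dense in its invariant torus. Thus each state in $F$ is within $\epsilon/2$ of a point $\Psi^t(\alpha,0)$. By continuous dependence over these finitely many times, it suffices to approximate finitely many positive amplitude vectors and to take $W$ small.

Start along $\mathcal T_{e_1}$, and pick up the other soft oscillators at increasing marked anchors. Then perform exchanges of all $n$ oscillators at increasing scales, one for each target. The first exchange begins at step 2.

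#### A.2.3 The infinite part

Call oscillators $1$ and $2$ the *carriers*, and the others the *main group*. The main group contains both kinds. We first plan an infinite sequence of exchanges for the main group alone.

For (a), choose targets that accumulate at every point of the orthant in $\mathbb R^{n-2}$. Let the scales $R_i$ increase so quickly that the anchors tend to infinity and the approximation errors tend to zero.

For (b), fix one target for which the ratios $\theta_j(0)/\theta_j(\alpha_j)$ are below $1/4$ for soft oscillators and above $4$ for hard ones. Take $R_i=2^iR_0$. By (5), the main amplitudes stay bounded. They also stay away from the zero vector. Indeed, the soft and hard anchors of an exchange are separated by a fixed ratio, and $\tau$ is far from the anchors of one kind while the other kind is being exchanged.

In both cases the scales can be taken so large that there are numbers $\eta_i\to0$ with two properties:

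- Every window met in exchange $i$, including the initial and final ones, has logarithmic length greater than $10\eta_i$.
- Beyond the smallest anchor of that exchange, every interval of logarithmic length $\eta_i/10$ contains marked anchors of both carriers.

We now add the carriers. For each pick-up or drop of a main oscillator, choose a marked carrier anchor at logarithmic distance between $\eta_i$ and $2\eta_i$ from it. Use carrier $1$, anchored below, if the main oscillator is hard. Use carrier $2$, anchored above, if it is soft. This anchor lies inside the main windows before and after the turn, and the turn can be made with this carrier active.

Between such turns the carriers replace each other. If carrier $1$ is anchored at $c$, pick up carrier $2$ at some $c'>c$ and drop carrier $1$. Then pick up carrier $1$ at some $c''<c'$ and drop carrier $2$, and so on.

By the two properties above, a chain $c<c'>c''<\cdots$ of distinct marked anchors joins any two consecutive chosen anchors inside the main window. Its logarithmic steps can be taken to be $O(\eta_i)$, and it can stay within $O(\eta_i)$ of the interval between the two turns. Thus $\tau$ stays within logarithmic distance $O(\eta_i)$ of every active carrier anchor. By (5), $(a_1,a_2)\to0$.

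To attach this part to A.2.2, make one more exchange of all $n$ oscillators. Give the main group its initial anchors, and give the carriers anchors well inside the main window. Stop just before the last pick-up, which would be that of carrier $1$. The first chain starts from this tongue.

No index vector repeats, so the resulting path is injective. Every tongue after the first has at least two distinct nonzero indices, each equal to $1$ or an odd prime. A carrier is active on every tongue. The path is therefore a route, and Theorem 1 applies with $J=\{1,2\}$. Let the error tend to zero along the route. This proves the assertion about $F$, and proves (b).

In case (a), the closure of $\mathcal M_1$ is invariant and contains all states $(a,0)$ with $a\ge0$ and $a_1=a_2=0$. Since $W$ is flat on $\{q_1=q_2=0\}$, their orbits are those of the uncoupled main group. As in A.2.2, the union of these orbits is dense in its phase space. ∎

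### A.3 The barrier

#### A.3.1 The sphere $\Sigma$

The open arc in the definition is open and closed in $Z\setminus\{a=0\}$, so it is a component of that set. The involution $\iota$ has no prime fixed point, and every continuous involution of an interval has a fixed point. Hence $\iota$ maps the arc to a different component. Different points of the arc thus have different orbits.

Parametrize the arc as $(a(s),\tau(s))$. Since $\partial_\tau B\ne0$, we have $a'(s)\ne0$. The vector $(a'(s),0)$ is independent of the Hamiltonian vector field $(0,-\nabla V(a))$. So the orbits form an embedded cylinder, whose ends are the two Lyapunov discs.

Thus $\Sigma$ is an immersed sphere, with one transversal double point at the origin. Orient it. A loop $\delta$ disjoint from $\Sigma$ has an integer linking number $\operatorname{lk}(\delta,\Sigma)$.

Associate to $(a,\tau)\in Z$ its orbit traversed for time $2\tau$. Let $U\subset Z$ consist of the points whose loops are disjoint from $\Sigma$ and have linking number zero. The set $U$ is open and misses the rest line.

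The set $\{H\le E_\Sigma\}$ is contractible and contains $\Sigma$. So $U$ contains every point of energy above $E_\Sigma$. It remains to prove that $U$ is closed in $Z$.

Let $(a_i,\tau_i)\in U$, with loops $\delta_i$, converge to $(a,\tau)\in Z$. If the limit loop misses $\Sigma$, then $(a,\tau)\in U$. Otherwise it lies in $\Sigma$, by invariance. We exclude this in two cases.

#### A.3.2 The limit is the equilibrium

Choose local coordinates $(z_1,z_2)\in\mathbb C^2$, tangent to the modal coordinates, in which $\Sigma=\{z_1z_2=0\}$. Both discs are invariant, so $\dot z_j=\mathrm i\omega_jz_j+o(1)|z_j|$.

Along $\delta_i$, the coordinate $z_j$ therefore has winding number $w_j=\omega_j\tau/\pi+o(1)$. Since $\omega_1\ne\omega_2$,
$$\operatorname{lk}(\delta_i,\Sigma)=\pm w_1\pm w_2\ne0$$
for large $i$. This is a contradiction.

#### A.3.3 The limit is a nonconstant orbit

Let $\gamma\subset\Sigma$ be the limit orbit, with minimal period $T$, and write $2\tau=dT$. Take tubular coordinates $(x,\xi)$ near $\gamma$, with $x\in\Sigma$ and $\xi\in\mathbb R^2$. Invariance of $\Sigma$ gives $\dot\xi=L(x,\xi)\xi$ for a smooth matrix $L$.

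Divide the normal component of $\delta_i$ by its initial norm. A subsequence converges to a nowhere vanishing $dT$-periodic solution $\xi_\infty$ of $\dot\xi=L(\gamma(t),0)\xi$. Let $w$ be its winding number, and let $w_0$ be the linking number of a push-off of $\gamma$ with constant $\xi$. For large $i$,
$$0=\operatorname{lk}(\delta_i,\Sigma)=dw_0\pm w,$$
so $d$ divides $w$.

The linear flow over time $T$ acts on the circle $\mathbb R/\mathbb Z$ of rays, with an increasing lift $f$. The initial angle $\vartheta$ of $\xi_\infty$ satisfies $f^d(\vartheta)=\vartheta+w$. It is therefore a periodic point of the increasing map $f-w/d$, and hence a fixed point. So $\xi_\infty(T)=\lambda\xi_\infty(0)$ with $\lambda>0$ and $\lambda^d=1$, which gives $\lambda=1$.

The monodromy $D\Psi^T$ has two further eigenvalues $1$ on the tangent plane of $\Sigma$, because $\Sigma$ is a family of periodic orbits. Its determinant is $1$, so all four eigenvalues equal $1$.

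Let $\Pi$ be the return map to a hypersurface through $(a,0)$ transversal to $\gamma$. As in [17], near that point
$$\Pi^d(y)-y=\sum_{l=0}^{d-1}\big(\Pi^l(\Pi y)-\Pi^l(y)\big)=\Big(\sum_{l=0}^{d-1}(D\Pi)^l+o(1)\Big)(\Pi y-y).$$
The matrix sum has only the eigenvalue $d$, so it is invertible. Hence nearby fixed points of $\Pi^d$ are fixed points of $\Pi$.

For large $i$, the loop $\delta_i$ thus has period $2\tau_i/d$, and $(a_i,\tau_i/d)\in Z$. These points converge to $(a,T/2)$, which lies on the arc or on its image under $\iota$. Both are open in $Z$, so $\delta_i\subset\Sigma$. This contradiction proves Theorem 3. ∎

### A.4 Trapped Eigenmanifolds

Replacing $V$ by $\lambda^2V(q/\lambda)$ multiplies energies by $\lambda^2$ and preserves the Hessian bounds. It therefore suffices to obtain finite energy bounds.

#### A.4.1 Even dimension

Take the two oscillators (2), with hard frequency $1$ and irrational soft frequency $\omega\in(1,2)$. Theorem 1, applied to the closing route of Sec. 5.1, gives a closed Eigenmanifold.

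The amplitudes on this route tend to zero as $\omega\to1$. We can therefore modify each $V_j''$ outside a small interval containing them, so that the full Hessian is uniformly close to $I$. The closed Eigenmanifold is unaffected.

Convolve the potential with a narrow Gaussian and subtract a constant. The result is analytic and even, has the same Hessian bounds, and is $C^4$-close to the original on compact sets. It and all nearby convex wells have a closed Eigenmanifold. Theorem 3 bounds their ceilings.

For general even $n$, take a direct sum of $n/2$ copies. Multiply them by slightly different constants, so that all frequencies are distinct and close to $1$. The system is then non-resonant. Projection to a factor maps the component of the rest line into that factor's component. So the ceiling is at most the sum of the ceilings of the factors.

#### A.4.2 Odd dimension: the oscillators

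We need one oscillator $N$ for which
$$\phi(a)=\log\big(\theta_N(a)/\theta_N(0)\big)$$
takes both signs arbitrarily near $0$, and is unbounded above and below.

Near $0$, put
$$V_N''(q)=1+\sum_{i\ge1}(-1)^i\epsilon_i\,\chi(4^i|q|),$$
where $\chi\ge0$ is a nonzero bump function supported in $(1/2,1)$. By (1), the $i$-th term alone gives $\phi(4^{-i})$ the sign $(-1)^{i+1}$. Earlier terms do not affect this value. If the $\epsilon_i>0$ decrease fast enough, then later terms do not change its sign, and $V_N''$ is smooth and positive.

For large $|q|$, let $V_N''$ equal $4^i$ and $4^{-i}$ alternately, on successively much longer intervals. By (1), $\phi$ is then unbounded in both directions.

Add $(n-1)/2$ pairs of oscillators (2), with the soft frequency above the hard one in each pair. By Sard's theorem, almost every choice of their frequencies satisfies (G). Give each pair its closing route. Call the first pair $S,H$, and take $\omega_S$ so large that $S$ has a marked anchor, as defined in A.2, below $\theta_N(0)$.

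#### A.4.3 Odd dimension: the infinite route

From now on we use logarithms of anchors. Write $[x,y]$ for the tongue on which only $S$ and $H$ are active, with marked anchors $x<y$.

When $N$ is active with anchor $z$, we have $\log\tau=z+\phi(a_N)$. Let $\alpha(c)$ be the least $a>0$ with $z+\phi(a)=c$. There are two moves, each using marked anchors.

**Move Y.** Suppose $x<z<y<y'$ and $\alpha(y')<\alpha(x)$. Starting on $[x,y]$, pick up $N$ at $z$. Increase $a_N$ to $\alpha(y)$ and drop $H$. Continue to $\alpha(y')$ and pick up $H$. Return to $a_N=0$ and drop $N$. This leads to $[x,y']$.

**Move X.** Suppose $x<x'<z<y$ and $\alpha(x)<\alpha(y)$. Pick up $N$ at $z$, increase $a_N$ to $\alpha(x)$, and drop $S$. Return to $\alpha(x')$ and pick up $S$. Return to $a_N=0$ and drop $N$. This leads to $[x',y]$.

The path starts along $\mathcal T_{e_N}$, with $z=\log\theta_N(0)$. Take marked anchors $x<z<y$ of $S$ and $H$. Increase $a_N$ to the larger of $\alpha(x)$ and $\alpha(y)$, and pick up the corresponding oscillator. Return to the smaller value and pick up the other. Then return to $a_N=0$ and drop $N$. This reaches $[x,y]$.

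Here $y$ can be arbitrarily large. For any prescribed $x'>x$ and any fixed marked anchor of $N$ above $x'$, Move X is available once $y$ is large enough. We can therefore reach a tongue $[x,y]$ with both $x$ and $y-x$ as large as we wish.

Choose $\rho_i\downarrow0$, and set $D_i=\max_{[0,\rho_i]}|\phi|$, so that $D_i\downarrow0$. Choose $d_i\in(0,D_i]$ such that $\phi$ takes both values $\pm d_i$ on $[0,\rho_i]$. We say that $[x,y]$ is *ready for stage $i$* if $y-x>2D_i$ and, beyond $x$, the marked anchors of each of $S,H,N$ have gaps less than $d_i/2$.

On such a tongue both moves are available, with $a_N\le\rho_i$ throughout:

- For Y, let $y'$ be the next marked anchor of $H$, and $z$ the last marked anchor of $N$ below $y$. Then $y'-z<d_i$ and $z-x>D_i$.
- For X, let $x'$ be the next marked anchor of $S$, and $z$ the first marked anchor of $N$ above $x'$. Then $z-x<d_i$ and $y-z>D_i$.

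Begin on a tongue that is ready for stage $1$. During stage $i$, apply X if $y-x>3D_i$, and Y otherwise. This preserves readiness, eventually keeps $y-x\le4D_i$, and drives $x$ to infinity. Pass to stage $i+1$ once $y-x\le4D_i$, $x\ge i$, and the tongue is ready for that stage.

Along the resulting path, $\tau\to\infty$ and $a_N\to0$. Also $y-x\to0$, so (5) gives $a_S,a_H\to0$.

Each compact set is visited by only finitely many arcs. Erasing loops therefore leaves an injective path with the same limits. A side tongue can be entered or left at a junction only by turning, so erasure creates no new turning junctions. Every tongue after the first has at least two distinct nonzero indices, each equal to $1$ or an odd prime. The path is thus a route.

This route is disjoint from the closing routes, because wherever $a_N=0$ after its start, both $S$ and $H$ are active with indices at least $3$. Apply Theorem 1 to all these routes, with $J=\{1,\dots,n\}$. The $n$ Eigenmanifolds then lie in a compact set and behave as claimed.

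Finally, make each $V_j''$ a positive constant outside a sufficiently large interval. This gives the Hessian bounds and does not change $Z$ near the curves constructed. ∎
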